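# MAXIMUM FLOW IN BIPARTITE NETWORKS IN $O(m\log n_1+n_1^{O(1)})$ EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite network with $m$ edges whose smaller side has $n_1$ vertices. Ahuja, Orlin, Stein, and Tarjan showed how to find a maximum flow in such a network in $O(n_1m+n_1^3)$ time. We reduce the factor that multiplies $m$ from $n_1$ to $\log n_1$. Our algorithm is randomized, always correct, and strongly polynomial. For arbitrary real capacities it performs $O(m\log n_1+n_1^{O(1)})$ arithmetic operations in expectation. For real capacities and integer costs of magnitude at most $C$, it finds a minimum-cost circulation in $O((m+n_1^{O(1)})\log(n_1C))$ expected time. The additive term is large, $n_1^{600}$ in our analysis, so the gain is confined to very unbalanced networks. Both bounds also hold for networks with a vertex cover of size $n_1$.

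**Key words.** network flow, bipartite graphs, maximum flow, minimum-cost flow, strongly polynomial algorithms, randomized algorithms

**AMS subject classifications.** 90B10, 68Q25, 68W20

## 1. Introduction.

Let $G=(V,E)$ be a bipartite network with sides $V_1$ and $V_2$. Write $n=|V|$, $m=|E|$, and $n_1=|V_1|$, and suppose that $V_1$ is the smaller side. Let $U$ be the largest capacity and $C\ge1$ a bound on the magnitude of the costs. This paper asks how little work per edge is needed to compute an optimal flow when $n_1$ is much smaller than $m$.

The study of such networks was begun by Gusfield, Martel, and Fernández-Baca [8]. Ahuja, Orlin, Stein, and Tarjan [2] obtained maximum flow bounds of $O(n_1m+n_1^3)$ and $O(n_1m\log(n_1^2/m+2))$. Each of their bounds is at least $n_1m$, and later strongly polynomial algorithms have not removed this factor. Orlin's algorithm [16] for general networks takes $O(nm)$ time. Dadush, Orlin, Sidford, and Végh [6] need $m^{1+o(1)}D$ time on networks of tree-depth $D$, and here $D$ can be as large as $n_1+1$. The method of Hagerup et al. [9] is linear for fixed $n_1$, but its cost per vertex is superpolynomial in $n_1$.

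Faster algorithms are known for integer capacities. Chen et al. [5] achieved almost-linear time, and Wice [18] recently achieved $m\log^{O(1)}(n+U+C)$ expected time. These bounds depend on $U$, and their overhead grows with $m$ however small $n_1$ is. There is also a literature on the unbalanced transportation problem, which allows real costs but has no edge capacities; see Tokuyama and Nakano [17] and Brenner [4].

We find a maximum flow in $O(m\log n_1+n_1^{600})$ expected time (Theorem 7.3). When $m\ge n_1^{600}$ this is $O(m\log n_1)$. In that range it improves the factor $n_1$ exponentially for real capacities, and it replaces the polylogarithmic factor of [18] by the single factor $\log n_1$ for integer capacities. Theorem 7.2 gives the corresponding bound for minimum-cost circulations with integer costs. Table 1.1 compares the results. We have not tried to reduce the exponent 600, and we make no claim of practicality.

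| Algorithm | Capacities | Running time |
|---|---|---|
| **Maximum flows** | | |
| Ahuja et al. [2] | real | $n_1m+n_1^3$ |
| Dadush et al. [6] | real | $n_1m^{1+o(1)}$ |
| Wice [18] | integer | $m\log^{O(1)}(n+U)$, expected |
| Theorem 7.3 | real | $m\log n_1+n_1^{600}$, expected |
| **Min-cost flows, integer costs** | | |
| Ahuja et al. [2] | real | $(n_1m+n_1^3)\log(n_1C)$ |
| Wice [18] | integer | $m\log^{O(1)}(n+U+C)$, expected |
| Theorem 7.2 | real | $(m+n_1^{600})\log(n_1C)$, expected |

TABLE 1.1. *Earlier and new bounds for bipartite networks.*

Our algorithm searches for optimal prices on $V_1$ by a cutting-plane method. The method tries polynomially many price vectors, and we cannot afford to look at every edge for each of them. We therefore settle the edges at each vertex of $V_2$ roughly in order of decreasing capacity, and estimate the effect of the unsettled edges by sampling. A settled edge is watched by a condition on the difference of two prices. The main idea is that a vertex whose conditions fail also *pushes* the prices. Each push lowers a potential function in proportion to the degree of the vertex, which pays for re-examining it. The potential starts at $O(m\log n_1)$, whatever the capacities are.

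Several ingredients come from earlier work. Charging changes of slack to a logarithmic potential is central to [5] and to the balancing weights of Li [12] and Li and Wice [13]. The watched conditions are certificates in the sense of kinetic data structures [3]. Edges with much residual capacity constrain the optimal prices as in Orlin's algorithms [15], [16]. We also use optimization over a small box [14], the matrix update of the online Newton method [10], sampling of corrections to a stored sum [11], random perturbation so that prices nearly determine the primal solution (as in [1]), and cost scaling [7]. The only flow algorithm we call is that of [2].

Sections 2–6 solve the problem when the costs are small and have few ties. Section 7 removes this assumption.

## 2. Preliminaries.

**2.1. Network Definitions.** We use the model of [2]. Edges come in opposite pairs, there are no parallel edges, and flows and costs are antisymmetric. Capacities are finite nonnegative reals, and $n_1\ge2$. An arithmetic operation, a comparison, or the choice of a random integer from a range of polynomial size takes unit time. We use the following result.

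THEOREM 2.1 ([2, Theorem 7.3]). *In a bipartite network with real capacities and integer costs, a minimum-cost circulation can be found in $O((n_1m+n_1^3)\log(n_1C))$ time.*

A simple path or cycle has at most $2n_1$ edges. Hence the Bellman–Ford algorithm supplies optimal integer vertex potentials in $O(n_1m)$ further time.

**2.2. The Transportation Form.** Call the vertices of $V_1$ *hubs*, numbered $1,\dots,k$, and those of $V_2$ *items*. Replace the pair of edges between item $w$ and hub $i$ by one *arc* $e$, with hub $i(e)=i$, cost $c_e=c(w,i)$, capacity $u_e=u(w,i)+u(i,w)$, and flow $x_e=f(w,i)+u(i,w)$. Discard arcs of capacity zero and items without arcs.

Let $E_w$ be the set of arcs of $w$, and let $d_w=|E_w|\le k$. Define $(\partial x)_i=\sum_{i(e)=i}x_e$, and write $x(X)=\sum_{e\in X}x_e$. The circulation problem becomes

$$\text{minimize }\sum_e c_ex_e\quad\text{subject to}\quad 0\le x\le u,\qquad x(E_w)=q_w\ \ \forall w,\qquad \partial x=r. \tag{2.1}$$

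The supplies $q_w$ and demands $r_i$ are those given by $f=0$, so (2.1) is feasible. From now on $m$ is the number of arcs.

**2.3. Prices and Responses.** Given prices $y\in\mathbf R^k$, the *height* of arc $e$ is $h_e(y)=c_e+y_{i(e)}$. A *response* of $w$ to $y$ is a vector on $E_w$ that minimizes $\sum h_e(y)x_e$ subject to $0\le x\le u$ and $x(E_w)=q_w$. Write $e\prec e'$ if $e$ is lower than $e'$, breaking ties by hub number. The *greedy response* $x^w(y)$ fills the arcs in this order. It has at most one partly filled arc, and weighted median selection finds it in $O(d_w)$ time.

An item is *$\Lambda$-tied* at $y$ if two of its arcs have heights that differ by at most $\Lambda$. An item that is not $0$-tied has a unique response.

Let $L(x,y)=\sum c_ex_e+\langle y,\partial x-r\rangle$, and let $F(y)$ be its value when $x$ consists of responses to $y$. By linear programming duality, a feasible $x$ that consists of responses to some $y$ is optimal. Moreover, every optimal $x$ consists of responses to every maximizer of $F$. Shortest path distances in an optimal residual network give a maximizer $y^*$ with $\|y^*\|_\infty\le2k\max|c_e|$. We fix this $y^*$ for the analysis.

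LEMMA 2.2. *If $x$ consists of responses to a single price vector, then some optimal $x^*$ satisfies $\|x-x^*\|_1\le k\|\partial x-r\|_1$.*

*Proof.* Take an optimal $x'$ and decompose $x'-x$ conformally into cycles and simple paths between hubs. The paths carry $\frac12\|\partial x-r\|_1$ units in all, and each has at most $2k$ arcs. The cycles lie in the residual network of $x$, so their costs are nonnegative. Removing them from $x'$ gives $x^*$. □

**2.4. Spread Costs.** By adding isolated hubs we may assume that $k$ exceeds a sufficiently large absolute constant. Through Section 6 we also assume that $m\ge k^{300}$. Put

$$\Gamma=k^{130},\quad S=k^7\Gamma,\quad \sigma_1=\frac{\Gamma}{k^{10}},\quad \sigma_0=\frac{\Gamma}{k^{76}},\quad \mu=\frac{m}{k^{11}\Gamma^2},\quad N=\Big\lfloor \frac m{k^{33}}\Big\rfloor .$$

The costs are *spread* if they are integers of magnitude at most $k^3\Gamma$ and, for every $y$ and every $\Lambda\ge1$, at most $3k^2\Lambda m/\Gamma$ items are $\Lambda$-tied at $y$. Through Section 6 the costs are spread. In particular $\|y^*\|_\infty\le k^5\Gamma$.

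The algorithm maintains a *center* $z\in\mathbf R^k$ and a symmetric matrix $Q\succeq\mu I$, initially $0$ and $\mu I$. It also keeps an integer price vector $y$, obtained by rounding a recent center. Write $\|v\|_Q^2=v^TQv$. Sections 3–5 assume the following invariant, and Section 6 proves it.

INVARIANT 2.3. $\|z-y^*\|_Q^2\le km$.

The invariant gives $\|z-y^*\|_2\le S/k$. Consider $y^*$, $z$, and the points within $\ell_\infty$-distance 4 of $y$. All of them are therefore within distance $S$ of $y^*$, and all give heights of magnitude at most $S/2$.

## 3. Implicit Items.

**3.1. Partitions.** An item is either *explicit* or *implicit*. Explicit items are handled by Theorem 2.1, and will be few. An implicit item $w$ has a *threshold* $\theta_w$, and its *unsettled* arcs form the set $Z=\{e\in E_w:u_e<\theta_w\}$. Its other arcs are divided into a set $A$ of arcs presumed full, a set $B$ of arcs presumed empty, and at most one *pivot* $p$. The item is *pinned* if it has a pivot and *open* otherwise.

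We add to $A$ a sentinel arc of constant height $-S$, and to $B$ one of constant height $S$. Sentinels have capacity zero and are not counted in $d_w$ or in ties.

The *ordered pairs* of an open item are the members of $A\times B$. Those of a pinned item are the members of $(A\times\{p\})\cup(\{p\}\times B)$. For a pair $\pi=(e,e')$ let $\gamma_\pi(y)=h_{e'}(y)-h_e(y)$. The *gap* of the item at $y$ is the least $\gamma_\pi(y)$ over its ordered pairs, and a pair that attains it is *tightest*.

Let $\delta=q_w-u(A)$. The *stored vector* $\hat x^w$ equals $u$ on $A$ and zero on $B\cup Z$. Its pivot entry $\hat x_p$ is the point of $[0,u_p]$ nearest to $\delta$; for an open item we read $\hat x_p$ as $0$. The *key* of $w$ is $|\delta-\hat x_p|+u(Z)$.

LEMMA 3.1. *If the gap of $w$ at $y'$ is positive, then every response $x$ of $w$ to $y'$ satisfies $\|x-\hat x^w\|_1\le2\,\mathrm{key}(w)$.*

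*Proof.* The response fills $A$ before $p$, and both before $B$. So on the arcs outside $Z$, either $x\le\hat x^w$ throughout or $x\ge\hat x^w$ throughout. These arcs therefore contribute $|\delta-\hat x_p-x(Z)|\le\mathrm{key}(w)$ to the norm. The arcs of $Z$ contribute at most $u(Z)$. □

An open item also has *anchors* $a\in A$ and $b\in B$, and an integer *scale* $\sigma\in[\sigma_0,2S]$. It is *stable* if, at the current prices $y$,

$$h_e\le h_a+\frac\sigma4\ \ \forall e\in A,\qquad h_e\ge h_b-\frac\sigma4\ \ \forall e\in B,\qquad \frac{3\sigma}4\le h_b-h_a\le2\sigma. \tag{3.1}$$

A pinned item is *stable* if $\gamma_\pi(y)\ge\sigma_0$ for each of its ordered pairs. In both cases a stable item has gap at least $\sigma_0/4>8$. Initially every item is open, with $\theta_w=\infty$, the sentinels as anchors, and $\sigma=2S$.

**3.2. Updates.** Procedure *update* in Figure 3.1 lowers the threshold of a stable item to a value $\theta\le\theta_w/(4k)$. Its result is tentative; the main algorithm later either *commits* it or discards it. Committing a rejected update makes the item explicit.

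```
procedure update(w, θ)
begin
    H = {e ∈ Z : u_e ≥ θ};   H⁺ = {e ∈ Z : u_e ≥ θ/(4k)};
    if w is pinned
    then add each e ∈ H to A if e ≺ p, and to B otherwise
    else begin
        call e ∈ H low if δ − u({e′ ∈ H⁺ : e′ ≺ e}) ≥ u_e/2,
            and high otherwise;
(*)     if every low e has h_e ≤ h_b − σ/2,
           every high e has h_e ≥ h_a + σ/2,
           and |δ − u(low arcs)| ≤ kθ
        then add the low arcs to A and the high arcs to B
        else begin  {scan}
            x = the greedy response of w to y;
            place each arc e with u_e ≥ θ anew: in A if x_e > u_e − θ/4,
                in B if x_e < θ/4, and as the pivot otherwise;
            if an arc has passed from A to B or from B to A then reject
        end
    end;
    θ_w = θ;
    if the key exceeds 2kθ or the gap at y is at most 8 then reject
end
```

FIG. 3.1. *The procedure* update. *Heights are taken at $y$.*

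Every low arc precedes every high arc. Indeed, if $e\prec e'$ are in $H$ and $e'$ is low, the defining quantity for $e$ is at least $u_e$. If the test in line (\*) succeeds, then by (3.1) the low arcs are at least $\sigma/4$ below the old $B$, and the high arcs are at least $\sigma/4$ above the old $A$. So in every branch the new partition agrees with $\prec$.

Without a scan, only pairs within $H\cup\{p\}$ can make the gap at most 8. We keep each $E_w$ sorted by capacity, so an update takes $O(1+|H^+|\log k)$ time, plus $O(d_w)$ if it scans.

LEMMA 3.2. *Consider an update of an open item, and let $x=x^w(y)$. In* (a) *and* (b), *$A$ and $B$ are the sets before the update.*

(a) *If $e$ is low and $e'$ is the first arc of $B\cup\{e\}$, then $x_{e'}\ge\theta/4$.*

(b) *If $e$ is high and $e'$ is the last arc of $A\cup\{e\}$, then $x_{e'}\le u_{e'}-\theta/2$.*

(c) *After a scan, $|\delta-\hat x_p|\le k\theta$.*

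*Proof.* In (a) and (b) the arc $e'$ is not a sentinel, so $u_{e'}\ge\theta$.

In (a), every arc before $e'$ lies in $A$, in $Z\setminus H^+$, or in the part of $H^+$ before $e$. Since $u(Z\setminus H^+)\le\theta/4$, these arcs have total capacity at most $q_w-u_e/2+\theta/4\le q_w-\theta/4$.

In (b), the arcs up to and including $e'$ contain $A$, $e$, and the part of $H^+$ before $e$. Their total capacity exceeds $q_w+u_e/2\ge q_w+\theta/2$.

For (c), use the new sets. If there is a pivot, then $\delta=x_p+x(Z)$. Otherwise $\delta=\sum_{e\in A}(x_e-u_e)+x(B)+x(Z)$, a sum of at most $k$ terms of magnitude less than $\theta$. □

LEMMA 3.3. *If an update scans, is not rejected, and leaves the item open, then the new gap at $y$ is less than $\sigma/2$.*

*Proof.* The old $A$ and $B$ are contained in the new ones. For a low arc $e$, the arc $e'$ of Lemma 3.2(a) is not in the new $B$. Hence $e'=e$, and $e$ is in the new $A$. In the same way, part (b) puts every high arc in the new $B$. By part (c), the third condition in line (\*) holds, so one of the first two fails. The offending arc, together with $b$ or $a$, forms an ordered pair $\pi$ with $\gamma_\pi(y)<\sigma/2$. □

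Call an update *accurate* if the item is not $8$-tied at $y$, is not $0$-tied at $y^*$, and satisfies $\|x^w(y)-x^w(y^*)\|_1<\theta/8$. An item is *good* as long as all its committed updates have been accurate, and *bad* afterwards.

LEMMA 3.4. *An accurate update of a good item is not rejected. Every ordered pair $\pi$ of a good implicit item has $\gamma_\pi(y^*)\ge0$.*

*Proof.* Let $x^*=x^w(y^*)$. We show by induction on the committed updates that, sentinels aside,

$$x^*_e\ge\theta_w/8\ \ \text{ on }A\cup\{p\},\qquad x^*_e\le u_e-\theta_w/8\ \ \text{ on }B\cup\{p\}. \tag{3.2}$$

The second claim follows, because a response uses an arc only when all lower arcs are full.

Consider an accurate update with $x=x^w(y)$. To restore (3.2), it suffices that $x_e\ge\theta/4$ for each arc placed in $A\cup\{p\}$, and $x_e\le u_e-\theta/4$ for each arc placed in $B\cup\{p\}$. There are three cases.

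*Case 1: The item is pinned.* By (3.2) and accuracy, $0<x_p<u_p$. So the arcs before $p$ are full in $x$ and those after it are empty. The placements are therefore as required, and the new $\delta$ equals $x_p+x(Z)$.

*Case 2: The test in line* (\*) *succeeds.* Lemma 3.2(a) and (b) apply with $e'=e$.

*Case 3: There is a scan.* The placements are as required by definition. An old member of $A$ has $x_e>\theta_w/8-\theta/8\ge\theta/4$, so it does not pass to $B$. The argument for $B$ is symmetric.

In each case $|\delta-\hat x_p|\le k\theta$ and $u(Z)\le k\theta$, so the new key is at most $2k\theta$. The new gap exceeds 8 because the partition agrees with $\prec$ and the item is not $8$-tied. □

## 4. Moving the Prices.

A *push* by a vector $v$ replaces $z$ by $z+Q^{-1}v$. A *refresh* sets $y$ to an integer vector nearest to $z$. Each $\gamma_\pi$ is an affine function, and its gradient satisfies $\|\nabla\gamma_\pi\|_1\le2$. Figure 4.1 gives the procedures that push. Procedure *commit* is called only when $\|z-y\|_\infty\le1$, on a set $W$ of $N$ items that were stable before their updates.

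```
procedure kick(π, β)
    push by ∇γ_π/β

procedure move(w, π′, σ′)      {w has anchor pair π and scale σ}
begin
    push by d_w(∇γ_π′/σ′ − ∇γ_π/σ);
    make π′ the anchor pair and σ′ the scale of w;
    if the scale of w is below σ₁ for the first time then kick(π′, σ₁)
end

procedure stabilize
begin
    refresh;
    while some implicit item w is not stable do
    begin  {repair}
        π = a tightest pair of w at y;
        if γ_π(y) < σ₀ then begin kick(π, σ₀); make w explicit end
        else move(w, π, γ_π(y));
        refresh after every ⌊μ/4⌋ repairs
    end
end

procedure commit(W)
    for each w ∈ W do
    begin
        install the update of w;
        if the update scanned, w is still open, and σ ≥ σ₁
        then move(w, a tightest pair of w at y, ⌊σ/2⌋)
    end
```

FIG. 4.1. *The procedures that push the center.*

An unstable pinned item always takes the first branch of a repair. An open item that takes the second branch becomes stable at the current $y$. Each item is kicked at most once with $\beta=\sigma_1$ and at most once with $\beta=\sigma_0$.

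LEMMA 4.1. *We have $\|z-y\|_\infty\le1$ after the first refresh of* stabilize *and until it ends. During* commit *we have $\|z-y\|_\infty\le\sigma_1/3000$.*

*Proof.* A push by $v$ moves $z$ by at most $\|v\|_1/\mu$. Every push has $\|v\|_1\le4k/\sigma_0\le1$, and *stabilize* makes at most $\mu/2$ pushes between refreshes. This proves the first claim.

In *commit*, all scales involved in moves are at least $\sigma_1/3$. So there are at most $2N$ pushes, each with $\|v\|_1\le8k/\sigma_1$. Together they move $z$ by at most $16kN/(\mu\sigma_1)\le16\sigma_1/k$. □

We measure progress by the potential function

$$\Phi=\tfrac12\|z-y^*\|_Q^2+\sum_{w\text{ open}}\phi_w,\qquad \phi_w=d_w\Big(\frac{\gamma_{(a,b)}(y^*)}{\sigma}+\ln\sigma\Big),$$

where $a$, $b$, and $\sigma$ are the anchors and scale of $w$.

LEMMA 4.2. *A move of $w$, not counting its kick, decreases $\Phi$ by at least $d_w/40$. A call* kick$(\pi,\beta)$ *increases $\Phi$ by at most $2-\gamma_\pi(y^*)/\beta$.*

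*Proof.* A push by $v$ changes the first term of $\Phi$ by $\langle v,z-y^*\rangle+\frac12v^TQ^{-1}v$. The last quantity is at most $1/(2\mu)\le1/1000$.

For a kick, $\langle v,z-y^*\rangle=(\gamma_\pi(z)-\gamma_\pi(y^*))/\beta$. Here $\gamma_\pi(y)\le\beta$, and $\|z-y\|_\infty\le\beta/1000$ by Lemma 4.1. The second claim follows.

For a move, the terms containing $y^*$ cancel against the change in $\phi_w$. Thus $\Phi$ changes by at most

$$d_w\Big(\frac{\gamma_{\pi'}(z)}{\sigma'}-\frac{\gamma_\pi(z)}{\sigma}+\ln\frac{\sigma'}{\sigma}\Big)+\frac1{1000}.$$

By Lemma 4.1, $\|z-y\|_\infty\le\min\{\sigma,\sigma'\}/1000$. Replacing $z$ by $y$ therefore alters the expression in parentheses by at most $1/250$. It remains to show that the resulting value $X$ is at most $-1/30$. Let $\rho=\gamma_\pi(y)/\sigma$.

*Case 1: The move is made by* commit. Then $\rho\ge3/4$, and $\gamma_{\pi'}(y)\le\sigma'\le\sigma/2$ by Lemma 3.3 and integrality. Hence $X\le1-\frac34-\ln2<-\frac1{30}$.

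*Case 2: The move is a repair.* Then $0<\sigma'=\gamma_{\pi'}(y)\le\gamma_\pi(y)$, and

$$X=(1-\rho+\ln\rho)+\ln\big(\sigma'/\gamma_\pi(y)\big).$$

Both summands are nonpositive. If $\rho\notin[3/4,2]$, the first is at most $\frac14+\ln\frac34<-\frac1{30}$. Otherwise one of the first two conditions of (3.1) fails, so $\sigma'\le\gamma_\pi(y)-\sigma/4\le\frac78\gamma_\pi(y)$. The second summand is then at most $\ln\frac78<-\frac1{30}$. □

We now describe how to find unstable items. Attach the sentinels to a dummy hub $0$ whose price is always zero. An implicit item has $O(d_w)$ stability conditions, each of the form $y_i-y_j\le\ell$ for an integer $\ell$ with $|\ell|=O(S)$. We keep one doubly linked list of conditions for each triple $(i,j,\ell)$. A refresh goes through all the triples and collects the violated lists. Repairs add nothing to these lists, so the next unstable item is found in $O(1)$ amortized time.

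The center is needed only at refreshes and at the cuts of Section 5. In between, we record each push in $O(1)$ time by adding its integer numerators to counters indexed by a hub and a denominator. Thus a repair or a move takes $O(d_w)$ time, and a refresh takes $O(k^2S)$ time.

## 5. Testing the Prices.

A *test* either shows that nearly all tentative updates are accurate or finds a direction in which to move the center. During a test the tentative updates are regarded as installed, and items with rejected updates count as explicit. The test is given a number $\kappa\ge0$. It requires that $\|z-y\|_\infty\le1$, and that every implicit item have key at most $\kappa$ and gap greater than 8 at $y$. Put $\xi=k^3m\kappa/\Gamma$.

Let $\|y'-y\|_\infty\le4$. All implicit items have positive gap at $y'$, so Lemma 3.1 applies at both $y$ and $y'$. An item that is not $8$-tied at $y$ has the same unique response at both points. Therefore

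$$\sum_{w\text{ implicit}}\|x^w(y)-x^w(y')\|_1\le4\kappa\cdot\frac{24k^2m}{\Gamma}\le\xi. \tag{5.1}$$

**5.1. The Estimate.** The test first estimates $D=\sum_{w\text{ implicit}}\partial x^w(y)$. We maintain the sum of the vectors $\partial\hat x^w$ over the implicit items. Draw $J=k^{564}$ items independently and uniformly from all $n'\le m$ items. For each implicit item drawn, add $\frac{n'}J\partial(x^w(y)-\hat x^w)$ to the maintained sum. Call the result $\tilde D$.

The estimate is unbiased, and Lemma 3.1 gives $\mathbf E\|\tilde D-D\|_1^2\le4km^2\kappa^2/J$. By Markov's inequality,

$$\|\tilde D-D\|_1\le\xi/S \tag{5.2}$$

fails with probability at most $4k\Gamma^2S^2/(Jk^6)=4k^{-35}$. If $\kappa=0$, the estimate is exact.

**5.2. The Box Problem.** Next the test chooses flows $x$ on the arcs of the explicit items, subject to their capacities and supplies, so as to minimize

$$\sum_e h_e(y)x_e+4\|g\|_1,\qquad\text{where } g=\partial x+\tilde D-r.$$

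This is a minimum-cost flow problem. Join a new root to each hub by arcs in both directions, with cost 4 and capacity too large to be reached, and let these arcs carry the imbalances $g_i$. A feasible flow is immediate. After subdividing the root arcs, Theorem 2.1 solves the problem in $O(k^2\log k)$ time per explicit item, plus $O(k^3\log k)$.

Normalize the optimal integer potentials to be zero at the root, and add them to $y$. This gives an integer vector $y'$ such that $x$ consists of responses to $y'$, and

$$\|y'-y\|_\infty\le4,\qquad\langle g,y'-y\rangle=4\|g\|_1. \tag{5.3}$$

The test *passes* if $\|g\|_1\le5\xi$, and *fails* otherwise.

LEMMA 5.1. *Suppose that* (5.2) *holds and the test passes. If $\kappa=0$, then $x$ and the stored vectors form an optimal flow that consists of responses to $y'$. If $\kappa>0$ and the tentative updates use $\theta=\kappa/k^3$, then at most $k^8m/\Gamma$ of them are inaccurate.*

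*Proof.* Extend $x$ by the greedy responses of the implicit items to $y'$. By (5.1) and (5.2), $\|\partial x-r\|_1\le7\xi$. If $\kappa=0$, then $x$ is feasible, and by Lemma 3.1 the added responses are the stored vectors.

Otherwise Lemma 2.2 gives an optimal $x^*$ with $\|x-x^*\|_1\le7k\xi$. At most $27k^2m/\Gamma$ items are $8$-tied at $y$ or $0$-tied at $y^*$. On every other item, $x$ equals $x^w(y)$ and $x^*$ equals $x^w(y^*)$. At most $56k\xi/\theta=56k^7m/\Gamma$ of those items have $\|x^w(y)-x^w(y^*)\|_1\ge\theta/8$. □

LEMMA 5.2. *Suppose that* (5.2) *holds and the test fails. Let $\hat g$ be the vector $2kSg/\|g\|_1$ with its entries rounded down to integers. Then $\hat g\ne0$ and $\langle\hat g,y^*-z\rangle\ge\|\hat g\|_1$.*

*Proof.* This time extend $x$ by the greedy responses of the implicit items to $y$. Since $x^w(y)$ is a response to $y$,

$$\sum_{e\in E_w}h_e(y')\big(x^w_e(y)-x^w_e(y')\big)\le4\|x^w(y)-x^w(y')\|_1 .$$

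With (5.1) this gives

$$L(x,y')-4\xi\le F(y')\le F(y^*)\le L(x,y^*).$$

Hence $\langle\partial x-r,y^*-y'\rangle\ge-4\xi$. By (5.2), $\langle g,y^*-y'\rangle\ge-5\xi>-\|g\|_1$. Now (5.3) and $\|z-y\|_\infty\le1$ give $\langle g,y^*-z\rangle\ge2\|g\|_1$.

The rounding error has $\ell_1$-norm at most $k$. So $\langle\hat g,y^*-z\rangle\ge4kS-kS\ge\|\hat g\|_1$, and in particular $\hat g\neq0$. □

The entries of $\hat g$ are found by binary search.

**5.3. Cuts.** After a failed test we make a *cut*. Let $\tau=m/k^5$ and $\lambda=m/k^2$. Multiply $\hat g$ by a power of two to obtain a vector $v$ with $\tau/4<v^TQ^{-1}v\le\tau$. Replace $Q$ by $Q'=Q+vv^T/\lambda$, and $z$ by $z'=z+Q'^{-1}v$.

LEMMA 5.3. *As long as Invariant 2.3 and* (5.2) *hold, each cut increases $\Phi$ by at most $\tau/2$, and there are fewer than $k^5$ cuts.*

*Proof.* Let $\alpha=\langle v,y^*-z\rangle$. Lemma 5.2 and the Cauchy–Schwarz inequality give $\|v\|_2\le\alpha\le\sqrt{\tau km}=\lambda$. Hence

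$$\|z'-y^*\|_{Q'}^2=\|z-y^*\|_Q^2+\alpha^2/\lambda-2\alpha+v^TQ'^{-1}v\le\|z-y^*\|_Q^2+\tau .$$

The cut multiplies $\det Q$ by $1+v^TQ^{-1}v/\lambda\ge1+1/(4k^3)$. It increases the trace of $Q$ by $\|v\|_2^2/\lambda\le\lambda$. After $k^5$ cuts, the inequality $\det Q\le(\operatorname{tr}Q/k)^k$ would give

$$e^{k^2/8}\le(1+k^4\lambda/\mu)^k=k^{O(k)},$$

which is false for large $k$. □

## 6. The Algorithm for Spread Costs.

Figure 6.1 combines the pieces. We call one iteration of its loop a *stage*.

```
algorithm spread-costs
begin
    z = 0;  Q = μI;  make every item open;
    repeat
        stabilize;
        if fewer than N implicit items have positive keys
        then begin make those items explicit; κ = 0 end
        else begin
            W = the N implicit items of largest key;
            κ = the smallest key in W;
            for each w ∈ W do update(w, κ/k³)
        end;
        test;
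        if the test fails then discard the updates and make a cut
        else if κ > 0 then commit(W)
        else return y′, the flows on explicit items, and the stored vectors
end
```

FIG. 6.1. *Algorithm* spread-costs.

An item in $W$ has $\kappa\le\mathrm{key}(w)\le2k\theta_w$. So $\theta=\kappa/k^3$ is at most $\theta_w/(4k)$, as *update* requires. An update that is not rejected leaves a key of at most $2k\theta<\kappa$ and a gap greater than 8. The requirements of the test are therefore met.

In the next two lemmas we suppose that every estimate made so far satisfies (5.2).

LEMMA 6.1. *Invariant 2.3 holds throughout. There are $O(k^{33})$ stages and at most $m/k^{84}$ bad items. At all times*

$$\tfrac12\|z-y^*\|_Q^2+\frac1{40}\sum_{\text{moves}}d_w+\sum_{\text{kicks of good items}}\frac{\gamma_\pi(y^*)}\beta=O(m\log k), \tag{6.1}$$

*and all the terms on the left are nonnegative.*

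*Proof.* Initially $\|z-y^*\|_Q^2\le m$. We use induction on the operations, assuming that the invariant has held up to the present one.

A committed update either is rejected or lowers the key, and in the latter case it changes the partition. So it makes the item explicit, settles an arc, or pins the item. An item therefore has at most $d_w+2$ committed updates, and at most $3m/N\le4k^{33}$ stages commit. By Lemma 5.3 there are fewer than $k^5$ cuts. This bounds the number of stages. By Lemma 5.1, at most $4k^{41}m/\Gamma\le m/k^{84}$ items are bad.

Initially $\Phi\le m/2+m(1+\ln2S)=O(m\log k)$. By Lemma 3.4, a good open item has $\phi_w\ge0$, and a kick of a good item has $\gamma_\pi(y^*)\ge0$. For a bad item, $\phi_w\ge-2kS/\sigma_0=-2k^{84}$ and $\gamma_\pi(y^*)/\beta\ge-2k^{83}$.

The potential changes only through moves, kicks, cuts, and the removal of $\phi_w$ when $w$ ceases to be open. Apart from the decreases listed in (6.1), these changes add at most the following amounts:

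- $k^5\tau=m$ for the cuts;
- 4 per item for the constant terms of the kicks;
- $O(k^{84})$ per bad item for its kicks and the removal of $\phi_w$.

The total is $O(m)$. The terms $\phi_w$ still present sum to at least $-2m$. Lemma 4.2 now gives (6.1). Its constant is absolute, so for large $k$ it implies the invariant. □

LEMMA 6.2. *The number of items kicked with $\beta=\sigma_1$ is $O(m/k^3)$. The number kicked with $\beta=\sigma_0$ is $O(m/k^{36})$.*

*Proof.* Let $\Lambda=\sqrt{\beta\Gamma}$. At most $3k^2m\sqrt{\beta/\Gamma}$ items are $\Lambda$-tied at $y^*$. If any other item is kicked while it is good, then $\gamma_\pi(y^*)>\Lambda$, so it contributes at least $\sqrt{\Gamma/\beta}$ to (6.1). The number of kicked items is therefore $O(k^2m\sqrt{\beta/\Gamma}+m/k^{84})$. Finally, $\sqrt{\sigma_1/\Gamma}=k^{-5}$ and $\sqrt{\sigma_0/\Gamma}=k^{-38}$. □

THEOREM 6.3. *If the costs are spread and $m\ge k^{300}$, then with probability at least $3/4$ algorithm* spread-costs *stops within $O(m\log k+k^{600})$ time and returns an optimal flow that consists of responses to the integer vector $y'$.*

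*Proof.* By Lemma 6.1, $O(k^{33})$ tests are made up to and including the first that violates (5.2). So with probability $1-O(k^{-2})$ no test violates it. In that case the output is correct by Lemma 5.1. We bound the time in five parts.

*Stabilization.* By (6.1), all moves take $O(m\log k)$ time. The other repairs occur at most once per item and take $O(m)$ time. There are $O(k^{33}+m\log k/\mu)=O(k^{272})$ refreshes, each taking $O(k^{139})$ time.

*Committed updates.* Sorting the arcs of all items by capacity takes $O(m\log k)$ time. An arc that lies in $H^+$ in one committed update is settled by the next, because the threshold falls by a factor of at least $4k$. So the work outside scans is $O(m\log k)$.

At most one committed scan per item pins it or is rejected. A scan that is followed by a move costs no more than the move, up to a constant factor. Every other scan is of an item with scale below $\sigma_1$, and such an item has been kicked with $\beta=\sigma_1$. By Lemma 6.2 these scans take $O(m/k^3)\cdot(k+2)\cdot O(k)=O(m)$ time. The same bounds cover the upkeep of the keys, the lists of conditions, and the sum of the stored vectors.

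*Discarded updates and cuts.* Together these take $O(k^5(Nk\log k+k^3))=O(m)$ time.

*Tests.* Sampling takes $O(k^{33}Jk)=O(k^{598})$ time. In a stage that commits, every explicit item has been kicked with $\beta=\sigma_0$ or has had an update rejected. By Lemma 3.4, an item of the second kind is bad by the end of the stage. So there are $O(m/k^{36})$ explicit items.

Each of the at most $k^5$ other stages has at most $N$ additional explicit items. These are either its own rejections or the items made explicit when $\kappa$ first becomes zero; once $\kappa$ is zero it stays zero. All the box problems therefore take

$$O\big((k^{33}\cdot m/k^{36}+k^5N)\,k^2\log k+k^{36}\log k\big)=O(m)$$

time.

*Selection.* Keep the implicit items with positive keys in unsorted buckets that cover consecutive ranges of keys, breaking ties by item number. Split a bucket at its median when it reaches $2N$ items. There are $O(m)$ insertions, so $O(m/N)=O(k^{33})$ buckets are ever created, and binary search places an item in $O(\log k)$ time. Linear-time selection in the top buckets finds $W$ in $O(N+k^{33})$ time per stage. The total is $O(m\log k)$. □

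For rational input, all the numbers that arise have polynomial length. Flows and keys are sums and differences of input numbers and of the entries of one estimate $\tilde D$, and each threshold is a key divided by $k^3$. The entries of $Q$ have $O(\log m)$ bits. The center is a sum of at most $k^5$ vectors $Q^{-1}v$, where each $v$ collects the steps made with one matrix $Q$ and has entries of polynomial length.

## 7. Minimum-Cost Circulation and Maximum Flow.

We reduce arbitrary integer costs to spread costs by random perturbation and cost scaling.

LEMMA 7.1. *Let $m\ge k^{300}$, and let $c^0$ be integer costs of magnitude at most $5k^2\Gamma$. Add to each $c^0_e$ an independent uniformly random element of $\{0,\dots,\Gamma-1\}$. With probability at least $3/4$, the resulting costs $c'$ are spread.*

*Proof.* Fix hubs $i<j$ and an integer $\ell$. An item has at most one arc $e$ to $i$ and at most one arc $e'$ to $j$. It satisfies $c'_e-c'_{e'}=\ell$ with probability at most $1/\Gamma$, independently of the other items. By the Chernoff bound, more than $2m/\Gamma$ items do so with probability at most $e^{-m/(3\Gamma)}$.

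Only $k^{O(1)}$ triples $(i,j,\ell)$ are possible, so with probability at least $3/4$ this happens for none of them. Then, for any $y$ and $\Lambda\geq 1$, the number of $\Lambda$-tied items is at most $\binom k2(2\Lambda+1)\cdot2m/\Gamma\le3k^2\Lambda m/\Gamma$. □

Run *spread-costs* on $c'$. Abandon the run if it exceeds the time bound of Theorem 6.3 or if a price leaves $[-S,S]$. Otherwise check its output for feasibility and for being a set of responses to $y'$, which takes $O(m)$ time. If the run is abandoned or the check fails, repeat with a new perturbation. Each trial succeeds with probability at least $1/2$. Thus in $O(m\log k+k^{600})$ expected time we obtain a perturbation $c'$, an optimal flow for it, and optimal prices.

THEOREM 7.2. *In a bipartite network with real capacities and integer costs of magnitude at most $C$, a minimum-cost circulation can be found in $O((m+n_1^{600})\log(n_1C))$ expected time.*

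*Proof.* If $m<k^{300}$, use Theorem 2.1. Otherwise we keep a feasible flow $x$ and potentials $y$ on the hubs and $\psi$ on the items. The reduced cost of an arc $e$ of item $w$ is $\bar c_e=c_e+y_{i(e)}-\psi_w$. The solution is *$\epsilon$-optimal* if $\bar c_e\ge-\epsilon$ whenever $x_e<u_e$, and $\bar c_e\le\epsilon$ whenever $x_e>0$.

The zero circulation with zero potentials is $\epsilon$-optimal for $\epsilon=k^{\lceil\log_kC\rceil}$. A $k^{-2}$-optimal flow is optimal, because a simple residual cycle has at most $2k$ arcs and integer cost. It therefore suffices to divide $\epsilon$ by $k$ in $O(m\log k+k^{600})$ expected time, and to do so $\lceil\log_kC\rceil+2$ times.

Let $\eta=\epsilon/(k\Gamma)$. Let $c^0_e$ be $\lfloor\bar c_e/\eta\rfloor$, truncated to the interval $[-5k^2\Gamma,5k^2\Gamma]$. Solve a perturbation $c'$ of $c^0$ as above, obtaining $x'$ and $y'$. Let $\psi'_w$ be the greatest height of an arc that $w$ uses, or the least height of its arcs if it uses none. Then $x'$, $y'$, and $\psi'$ are $0$-optimal for $c'$.

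We claim that $x'_e=x_e$ on every truncated arc. Every residual arc of $x$ has $c'$-cost at least $-2k\Gamma$. A truncated arc is residual in only one direction, and its $c'$-cost in that direction exceeds $4k^2\Gamma$. So every simple residual cycle through it has positive cost. But $x'-x$ is a conformal sum of residual cycles of nonpositive cost, which proves the claim.

Now replace $x$, $y$, and $\psi$ by $x'$, $y+\eta y'$, and $\psi+\eta\psi'$. The new reduced cost of $e$ is

$$\eta\,(c'_e+y'_{i(e)}-\psi'_w)+(\bar c_e-\eta c'_e).$$

The first term has the sign required for $0$-optimality. If $e$ is not truncated, the second term has magnitude at most $\eta\Gamma=\epsilon/k$. If $e$ is truncated from above, it is empty and the second term is at least $-\epsilon/k$. If $e$ is truncated from below, it is full and the second term is at most $0$. So the new solution is $(\epsilon/k)$-optimal. □

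THEOREM 7.3. *In a bipartite network with real capacities, a maximum flow can be found by a strongly polynomial Las Vegas algorithm in $O(m\log n_1+n_1^{600})$ expected time.*

*Proof.* Make the source and the sink hubs, and subdivide every pair of edges that joins two hubs. Give all edges cost zero. Add a two-edge path from the sink to the source, with total cost $-1$ and capacity equal to the sum of all the capacities. A minimum-cost circulation in this network yields a maximum flow. Apply Theorem 7.2 with $C=1$. Its proof then uses two scaling steps, or else a single call to Theorem 2.1 on a network with fewer than $k^{300}$ arcs. □

## 8. Summary and Conclusions.

We have shown that in a sufficiently unbalanced bipartite network, a maximum flow with real capacities costs $O(\log n_1)$ expected operations per edge. A minimum-cost circulation with integer costs takes $O(\log(n_1C))$ expected operations per edge. The corresponding bounds of [2] are $O(n_1)$ and $O(n_1\log(n_1C))$.

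As with the algorithms of [2], bipartiteness is not essential. If a network has a vertex cover of size $n_1$, the endpoints of a maximal matching form a cover of size at most $2n_1$. Take these vertices as hubs and subdivide the edges between them. Theorems 7.2 and 7.3 then apply with the same bounds.

Several questions remain open. The exponent in the additive term is far too large, and a small exponent would probably require a different design. We do not know whether randomization can be avoided, or whether the factor $\log n_1$ can be removed altogether. Finally, the perturbation in Section 7 relies on cost scaling, so our method gives no bound independent of $C$ for real costs.
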